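# Universally near-optimal differentially private vector sums for arbitrarily distributed data

Claude

*Autonomous unpublished manuscript*

## Abstract

Accurate mechanisms for privately releasing a sum of vectors shape their noise after the distribution of the data, so whoever runs them must know that distribution. This paper shows that the knowledge can instead be supplied afterwards, by whoever reads the release. We construct one $(\varepsilon,\delta)$-differentially private mechanism whose only inputs are the dataset and the privacy parameters, with $\varepsilon\le1$ and $\delta\le 1/n$. For every distribution $P$ on $\mathbb R^d$ with finite variance, an analyst who knows $P$ can turn its output into an estimate of the sum of $n$ samples. The mean squared error of this estimate is within a factor $O(\log^3 n\,\log(1/\delta))$ of that of the best private mechanism designed for $P$. The factor does not depend on the dimension, and no bound on the location or scale of the data is needed.

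## 1 Introduction

Counts, histograms, covariance matrices and gradients are all sums of vectors, with one vector for each individual. When the vectors are sensitive, noise must be added before the sum is published. How much noise is needed depends strongly on what is known about the data beforehand.

Poulsen [22] studied this for normally distributed data with known mean and variances. His mechanism clips the points to an ellipsoid and adds Gaussian noise of the same shape. In his evaluation this reduces the squared noise by a factor of up to $d$. He names the required prior knowledge as the main limitation, and also asks about the error caused by clipping and about other distributions. Privately estimating the missing parameters does not remove the limitation, since Gaucher et al. [11] proved that an unknown covariance can cost a factor polynomial in $d$.

We take a different route and separate two roles. The *curator* holds the data and makes one private release. The *analyst* has a prior $P$ for the entries and sees only the release. There may be many analysts with different priors, and they may arrive long after the release is made. Our main result, Theorem 3, is the following.

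> There is a single $(\varepsilon,\delta)$-differentially private release from which every analyst, whatever her prior $P$, can estimate the sum with mean squared error $O(\log^3 n\,\log(1/\delta))\cdot\mathrm{OPT}(P)$. Here $\mathrm{OPT}(P)$ is the least error of any $(\varepsilon,\delta)$-differentially private mechanism built for $P$.

This is a form of *universal optimality*. Ghosh, Roughgarden and Sundararajan [13] proved exact universal optimality for a single count. Brenner and Nissim [4] showed that it is impossible for non-binary sums, for histograms and even for two counts, and asked for an approximate notion that such queries can satisfy. Theorem 3 provides one for all vector sums, under squared Euclidean error and priors with independent, identically distributed entries.

## 2 Definitions & Preliminaries

A dataset is $X=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^d$, and its sum is $f(X)=\sum_i x_i$. Throughout,
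$$n\ge4,\qquad 0<\varepsilon\le1,\qquad 0<\delta\le1/n,\qquad L:=\lceil\log_2(4n^2)\rceil .$$
We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. For a random vector, $\operatorname{Var}(Z)=\mathbb E\|Z-\mathbb EZ\|^2$.

**Definition 2.1** (Differential privacy [9]). *Two distributions $Q,Q'$ are $(\varepsilon,\delta)$-indistinguishable if $Q(S)\le e^\varepsilon Q'(S)+\delta$ and $Q'(S)\le e^\varepsilon Q(S)+\delta$ for all events $S$. A mechanism is $(\varepsilon,\delta)$-DP if its outputs are $(\varepsilon,\delta)$-indistinguishable on any two datasets that differ in one entry.*

Post-processing preserves privacy, and the parameters add under adaptive composition [9]. Privacy is always required on all datasets. The prior is used only to measure error.

**Lemma 2.1** (Bounded noise, cf. [12]). *A real query that changes by at most $1$ when one entry changes can be made $(\varepsilon,\delta)$-DP by adding independent noise of magnitude at most $A=1+\ln(1/\delta)/\varepsilon$.*

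**Proof.** Use the density proportional to $e^{-\varepsilon|z|}$ on $[-A,A]$. A shift by at most $1$ changes it by a factor of at most $e^\varepsilon$ on the common support. The rest of the support has mass at most $e^{-\varepsilon(A-1)}=\delta$. ■

**Error Measure.** A *prior* is a distribution $P$ on $\mathbb R^d$ with finite second moment. Its mean is $\mu$. For $X\sim P^n$, let
$$\mathrm{Err}_P(\mathcal A)=\mathbb E\|\mathcal A(X)-f(X)\|^2,\qquad \mathrm{OPT}(P)=\inf_{\mathcal A\ (\varepsilon,\delta)\text{-DP}}\mathrm{Err}_P(\mathcal A).$$
As in [22], the target is the sum of the actual dataset, so knowing $P$ does not give away the answer. The mechanisms in the infimum may depend on $P$ in any way, and may be biased.

### 2.1 Ellipsoids and Gaussian Random Variables

For a matrix $M\succeq0$, let $\mathcal E(M)=\{M^{1/2}v:\|v\|\le1\}$. Its support function is $v\mapsto\sqrt{v^TMv}$. For $x\sim P$, define
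$$\operatorname{cost}(c,M)=\frac{\operatorname{tr}M}{\varepsilon^2}+n\,\mathbb E\operatorname{dist}^2\big(x-c,\mathcal E(M)\big),\qquad V(P)=\min_{M\succeq0}\operatorname{cost}(\mu,M).$$
The minimum exists because the cost is continuous and coercive in $M$. Whenever $c$ and $M$ are fixed, we write
$$x-c=y+r,\qquad t=\operatorname{tr}M,\qquad \rho=n\,\mathbb E\|r\|^2, \tag{1}$$
where $y$ is the point of $\mathcal E(M)$ nearest to $x-c$. Thus $\|y\|^2\le t$ and $\operatorname{cost}(c,M)=t/\varepsilon^2+\rho$. In particular,
$$\operatorname{Var}(x)\le 2t+2\rho/n\le2\max\{\varepsilon^2,1/n\}\operatorname{cost}(c,M). \tag{2}$$
Comparing support functions shows that $\mathcal E(M)+v\subseteq\mathcal E(2M+2vv^T)$. Therefore
$$\operatorname{cost}\big(c,\,2M+2(\mu-c)(\mu-c)^T\big)\le2\operatorname{cost}(\mu,M)+2\|c-\mu\|^2/\varepsilon^2. \tag{3}$$

For positive definite matrices, let $D(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$.

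**Lemma 2.2** ([2, Section 6.1]). *$D$ is the geodesic distance for the length element $\|C^{-1/2}\,dC\,C^{-1/2}\|_F$. It satisfies $D(SAS^T,SBS^T)=D(A,B)$ for invertible $S$, and $D(A,B)\ge\|\log A-\log B\|_F$.*

The next lemma is a standard tool for noise whose covariance depends on the data [5, 17].

**Lemma 2.3.** *There is an absolute constant $c_0>0$ such that $\mathcal N(a,K)$ and $\mathcal N(a',K')$ are $(\varepsilon,\delta)$-indistinguishable whenever*
$$\alpha:=D(K,K')\le\frac{c_0\varepsilon}{\ln(1/\delta)},\qquad \beta:=\|K^{-1/2}(a-a')\|\le\frac{c_0\varepsilon}{\sqrt{\ln(1/\delta)}}.$$

**Proof.** After an affine map, $a=0$, $K=I$ and $K'=\operatorname{diag}(e^{t_j})$ with $\sum_jt_j^2=\alpha^2$. The log-likelihood ratio at $z$ is
$$\tfrac12\sum_j\big(t_j+e^{-t_j}-1+e^{-t_j}a_j'^2\big)+\tfrac12\sum_j(e^{-t_j}-1)(z_j^2-1)-\sum_je^{-t_j}a'_jz_j .$$
For $z\sim\mathcal N(0,I)$, Bernstein's inequality and the Gaussian tail bound show that this is $O(\alpha^2+\beta^2+\alpha\ln(1/\delta)+\beta\sqrt{\ln(1/\delta)})$ with probability at least $1-\delta$. That is at most $\varepsilon$ when $c_0$ is small. The other direction is the same with $2\beta$ in place of $\beta$. ■

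## 3 Algorithms

### 3.1 Earlier mechanisms

The simplest mechanism clips the points to a ball and adds spherical Gaussian noise. Huang, Liang and Yi [15] choose the ball privately and need only a crude bound on the range. Their squared error is $\tilde O(d)$ times a neighborhood-based benchmark at constant privacy, and they show that this ratio is necessary for that benchmark.

Poulsen [22], building on a mechanism of Pagh and Lebeda, replaces the ball by an ellipsoid. For Gaussian data with standard deviations $\sigma_j$, the squared noise is about $(\sum_j\sigma_j)^2/\varepsilon^2$. Aumüller et al. [1] extend this to well-concentrated data. Dagan et al. [7] remove the remaining dependence on $d$ for known covariance, and prove near-optimality for Gaussians.

Nikolov and Tang [20], following [10], show that elliptical Gaussian noise is nearly optimal among *unbiased* mechanisms on any bounded domain.

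### 3.2 The Elliptical Gaussian Mechanism for a known distribution

To compete with $\mathrm{OPT}(P)$ we need a lower bound that holds for every prior and every mechanism. The next theorem gives one. It also shows that clipping to an ellipsoid is nearly optimal whenever $P$ is known, with the clipping error included.

> **Algorithm 1** The Elliptical Gaussian Mechanism for a known distribution
>
> **Input:** dataset $X$, prior $P$, a matrix $M$ attaining $V(P)$
>
> 1. Write $x_i-\mu=y_i+r_i$ as in (1).
> 2. Return $n\mu+n\,\mathbb Er+\sum_iy_i+\mathcal N\big(0,\,4\ln(1/\delta)M/(c_0\varepsilon)^2\big)$.

**Theorem 1.** *For every prior, $V(P)/48\le\mathrm{OPT}(P)\lesssim\ln(1/\delta)\,V(P)$.*

The lower bound uses the observation of [10, 20] that the covariance of a private output must cover the movement of its mean. We apply it to the Hájek projection of the mechanism, which removes the need for unbiasedness.

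**Proof.** Algorithm 1 is private by Lemma 2.3, applied on the range of $M$. Its error is at most $\rho+4\ln(1/\delta)t/(c_0\varepsilon)^2$. This gives the upper bound.

For the lower bound, first take two $(\varepsilon,\delta)$-indistinguishable distributions with means $a,a'$, covariances $K,K'$ and densities $q,q'$ with respect to a common measure. Put $\nu_+=(q-e^\varepsilon q')_+\le q$ and $\nu_-=(e^{-\varepsilon}q'-q)_+\le q'$. Both have integral at most $\delta$, and $q-q'=hq'+\nu_+-\nu_-$ with $|h|\le2\varepsilon$. Integrating $z-a'$ against this identity gives
$$\Big(1-\int\nu_+\Big)(a-a')=\int(z-a')hq'+\int(z-a)\nu_+-\int(z-a')\nu_- .$$
By Cauchy–Schwarz, every $v$ with $\|v\|\le1$ satisfies
$$\langle v,a-a'\rangle\le4\varepsilon\sqrt{v^TK'v}+2\sqrt\delta\big(\sqrt{\operatorname{tr}K}+\sqrt{\operatorname{tr}K'}\big). \tag{4}$$

Now let $\mathcal A$ be private with finite error. Let $a(X)$ and $K(X)$ be the mean and covariance of $\mathcal A(X)$ given $X$, and let $\bar K=\mathbb EK(X)$. Then
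$$\mathrm{Err}_P(\mathcal A)=\mathbb E\|a-f\|^2+\operatorname{tr}\bar K.$$
Define $\phi_i(x)=\mathbb E[a\mid x_i=x]-\mathbb Ea$ and $M=16\varepsilon^2\bar K$. Draw $X'\sim P^n$ and let $X$ be $X'$ with entry $i$ replaced by $x$. Average (4) over $X'$, use Jensen's inequality, and take the supremum over $v$. For almost every $x$ this gives
$$\operatorname{dist}(\phi_i(x),\mathcal E(M))\le2\sqrt\delta\Big(\sqrt{\mathbb E[\operatorname{tr}K\mid x_i=x]}+\sqrt{\operatorname{tr}\bar K}\Big).$$
The mean square of this distance is therefore at most $16\delta\operatorname{tr}\bar K$.

The vectors $\phi_i(x_i)-(x_i-\mu)$ are the projections of $a-f$ onto mutually orthogonal subspaces of $L^2$. Their mean squares thus sum to at most $\mathbb E\|a-f\|^2$. We conclude that
$$\operatorname{cost}(\mu,M)\le16\operatorname{tr}\bar K+2\,\mathbb E\|a-f\|^2+32n\delta\operatorname{tr}\bar K\le48\,\mathrm{Err}_P(\mathcal A).\qquad■$$

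## 4 Arbitrary Data

From here on the curator does not know $P$. For each power of two $\lambda$, the curator fits an ellipsoid to the data whose squared semi-axes are all at least $\lambda$. The curator clips to this ellipsoid and adds noise of the same shape. The ellipsoids themselves are never released.

The analyst has her own ellipsoid $\mathcal E(M)$. Along an eigenvector of $M$ with eigenvalue about $\lambda$, she reads the sum from level $\lambda$ and corrects for the expected clipping. She therefore pays only for the *fluctuation* of the part that was clipped off. This is the main difficulty, because how much of a point is clipped depends on all the other points.

Unreleased noise covariances were used in [5, 6, 18], and stability through strong convexity in [17, 21]. Our fitting objective belongs to the family of geodesically convex, regularized scatter estimators [8].

### 4.1 Clipping points

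Fix $\lambda>0$ and $0<\eta\le1$. Let $x_1,\dots,x_m$ be nonzero points with $m\le n$ and $\|x_i\|^2\le4n\lambda$, and give them weights $p\in[0,1]^m$. With $\psi(a)=\frac1L\ln(1+e^{La})$, define
$$F_p(C)=\tfrac12\|\log(C/\lambda)\|_F^2+\eta\sum_ip_i\,\psi\big(\ln x_i^TC^{-1}x_i\big),\qquad C\succ0 .$$
The first term keeps $\mathcal E(C)$ close to a ball. The second charges for points outside it. At a given $C$ we write
$$q_i=x_i^TC^{-1}x_i,\qquad u_i=\frac{C^{-1/2}x_i}{\sqrt{q_i}},$$
$$\theta_i=\psi'(\ln q_i)=\frac{q_i^L}{1+q_i^L},\qquad \kappa_i=\psi''(\ln q_i)=L\theta_i(1-\theta_i).$$
The $u_i$ are unit vectors, and $\theta_i$ is the fraction of $x_i$ that is clipped off. At the minimizer of $F_p$, the kept sum and the clipped-off sum are
$$Y=\sum_ip_i(1-\theta_i)x_i,\qquad O=\sum_ip_i\theta_ix_i .$$
A point of weight zero has no effect on $C$, $Y$ or $O$.

**Lemma 4.1.** *$F_p$ has a unique minimizer $C$, which depends smoothly on $p$. It satisfies:*

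*(a)* $\ \log(C/\lambda)=\eta\sum_ip_i\theta_iu_iu_i^T\preceq L\,I$;

*(b)* $\ C\preceq\lambda I+\eta\sum_ip_i(\theta_i/q_i)x_ix_i^T$;

*(c)* $\ \eta\sum_ip_i\theta_i\le\frac12\|\log(B/\lambda)\|_F^2+\eta\sum_ip_i\,\psi(1+\ln x_i^TB^{-1}x_i)$ *for every $B\succ0$.*

**Proof.** A minimizer exists because the sublevel sets of $F_p$ are compact.

Fix any $C\succ0$, and parametrize the positive definite matrices as $C_T=C^{1/2}e^TC^{1/2}$ with $T$ symmetric. Lemma 2.2 and Jensen's inequality give
$$\|\log(C_T/\lambda)\|_F=D(\lambda C^{-1},e^T)\ge\|T+\log(C/\lambda)\|_F,\qquad \ln x_i^TC_T^{-1}x_i\ge\ln q_i-u_i^TTu_i. \tag{5}$$
Since $\psi$ is increasing,
$$F_p(C_T)\ge\tilde F(T):=\tfrac12\|T+\log(C/\lambda)\|_F^2+\eta\sum_ip_i\,\psi(\ln q_i-u_i^TTu_i).$$
Both sides are smooth and they agree at $T=0$. So they have the same gradient there, namely $\log(C/\lambda)-\eta\sum_ip_i\theta_iu_iu_i^T$. Moreover, the Hessian $H$ of $T\mapsto F_p(C_T)$ at $0$ dominates that of $\tilde F$:
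$$\langle T,HT\rangle\ge\|T\|_F^2+\eta\sum_ip_i\kappa_i(u_i^TTu_i)^2. \tag{6}$$
As $\tilde F$ is strongly convex, any critical point of $F_p$ is its unique minimizer. Smoothness in $p$ follows from (6) and the implicit function theorem. The vanishing of the gradient is the identity in (a).

Multiplying this identity by $C^{1/2}$ on both sides gives $C\log(C/\lambda)=\eta\sum_ip_i(\theta_i/q_i)x_ix_i^T$. Since $z\ln(z/\lambda)\ge z-\lambda$, part (b) follows. As $\theta_i\le q_i$, we get $C\preceq(1+4n^2)\lambda I$, which completes (a).

For (c), write $B=C_T$. By (5) and (a),
$$\tfrac12\|\log(B/\lambda)\|_F^2\ge\langle T,\log(C/\lambda)\rangle=\eta\sum_ip_i\theta_i\,u_i^TTu_i.$$
By (5), and since $\psi$ is increasing, convex and nonnegative,
$$\psi(1+\ln x_i^TB^{-1}x_i)\ge\theta_i(1-u_i^TTu_i).$$
Multiply the last inequality by $\eta p_i$, sum over $i$, and add the previous one. ■

Write $\partial_k=\partial/\partial p_k$. Parts (a) and (b) of the next lemma will give privacy. Part (c) bounds the influence of all points together, and will give accuracy.

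**Lemma 4.2.** *For every $k$ and every orthogonal projection $\Pi$:*

*(a)* $\ \|C^{-1/2}(\partial_kC)C^{-1/2}\|_F\le\eta$;

*(b)* $\ \|C^{-1/2}\partial_kY\|\le L$;

*(c)* $\ \sum_kp_k\|\Pi\,\partial_kO\|^2\le L^2\sum_ip_i\theta_i\|\Pi x_i\|^2$.

**Proof.** Let $T_k=C^{-1/2}(\partial_kC)C^{-1/2}$. Differentiating the critical point equation in the coordinates $T$ gives
$$HT_k=\eta\theta_ku_ku_k^T,\qquad \partial_k\theta_i=-\kappa_i\,u_i^TT_ku_i .$$
Define a linear map $J$ from symmetric matrices to $\mathbb R^m$ by $(JT)_i=\sqrt{\eta p_i\kappa_i}\;u_i^TTu_i$. If $HT=W$, then (6) gives $\|T\|_F^2+\|JT\|^2\le\|T\|_F\|W\|_F$. Hence, in operator norm,
$$\|H^{-1}\|\le1,\qquad\|JH^{-1}\|\le\tfrac12. \tag{7}$$
This proves (a), and also shows that $\|JT_k\|\le\eta/2$.

For (b), let $v$ be a unit vector. Then
$$\langle v,C^{-1/2}\partial_kY\rangle=(1-\theta_k)\sqrt{q_k}\,\langle v,u_k\rangle+\frac1\eta\sum_i(JT_k)_i\sqrt{\eta p_i\kappa_iq_i}\,\langle v,u_i\rangle .$$
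The first term is at most $\sqrt{q_k}/(1+q_k^L)\le1$. Since $\kappa_iq_i\le L\theta_i$, Lemma 4.1(a) gives $\sum_i\eta p_i\kappa_iq_i\langle v,u_i\rangle^2\le L^2$. So the second term is at most $L/2$ by Cauchy–Schwarz, and the total is at most $L$.

For (c), it suffices to treat $\Pi=vv^T$ and then sum over an orthonormal basis of the range. Put
$$z_i=\langle v,x_i\rangle,\qquad \zeta_i=\sqrt{p_i\kappa_i/\eta}\;z_i,\qquad W=H^{-1}J^*\zeta.$$
Since $H$ is self-adjoint,
$$\langle v,\partial_kO\rangle=\theta_kz_k-\langle\zeta,JT_k\rangle=\theta_kz_k-\eta\theta_k\,u_k^TWu_k .$$
The matrix $W$ does not depend on $k$, and (7) gives $\|W\|_F^2\le\frac L{4\eta}\sum_ip_i\theta_iz_i^2$. Using $(u^TWu)^2\le u^TW^2u$ and Lemma 4.1(a), we obtain
$$\sum_kp_k\big(\eta\theta_k\,u_k^TWu_k\big)^2\le\eta\operatorname{tr}\big(W^2\log(C/\lambda)\big)\le\eta L\|W\|_F^2\le\frac{L^2}4\sum_ip_i\theta_iz_i^2 .$$
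The claim follows because $2+L^2/2\le L^2$. ■

### 4.2 Noise scaling

We now run this clipping at every level $\lambda\in2^{\mathbb Z}$. Level $\lambda$ uses only the points in the window
$$\mathcal W_\lambda=\{x:\ \lambda/n<\|x\|^2\le4n\lambda\}.$$
Each point lies in at most $L$ windows. For a small absolute constant $c_1>0$, set
$$\eta=\frac{c_1\varepsilon^2}{\sqrt L\,\ln(1/\delta)},\qquad s^2=\frac{L^3\ln(1/\delta)}{c_1^2\varepsilon^2},\qquad A=1+\frac{4L}\varepsilon\ln\frac{4L}\delta .$$

> **Algorithm 2** The Multilevel Elliptical Gaussian Mechanism
>
> **Input:** points $x_1,\dots,x_m$ with $m\le n$
>
> 1. Let $N_\lambda$ be the number of points in $\mathcal W_\lambda$. Add noise to each count by Lemma 2.1, with parameters $(\frac\varepsilon{4L},\frac\delta{4L})$. Select the levels whose noisy count exceeds $A$.
> 2. Draw independent uniform angles $\varphi_i\in[0,\pi/2]$. Set $p_i^{(1)}=\sin^2\varphi_i$ and $p_i^{(2)}=\cos^2\varphi_i$.
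> 3. For each selected $\lambda$ and each $b\in\{1,2\}$, compute $C_{\lambda,b}$ and $Y_{\lambda,b}$ as in Section 4.1, from the points in $\mathcal W_\lambda$ with weights $p^{(b)}$.
> 4. For each selected $\lambda$, release $\lambda$ and $Z_\lambda=\sum_{b=1}^2\big(Y_{\lambda,b}+\mathcal N(0,s^2C_{\lambda,b})\big)$.

An empty window is never selected, so the output is finite. A level with $N_\lambda>2A$ is always selected.

Step 2 splits each point into two random fractions. Privacy does not need this. It lets us bound a variance by the derivatives of Lemma 4.2(c).

**Lemma 4.3.** *Algorithm 2 is $(\varepsilon,\delta)$-DP.*

**Proof.** Replacing $x_k$ by $x_k'$ affects at most $2L$ windows, so step 1 is $(\varepsilon/2,\delta/2)$-DP.

Fix the selected levels and the angles. The summands in step 4 together form a Gaussian vector with block-diagonal covariance, and at most $4L$ blocks change. In such a block, lower the weight of $x_k$ to zero and then raise the weight of $x_k'$ from zero, skipping a point that is outside the window. By Lemma 4.2(a), the matrix travels a path of length at most $2\eta$. Hence $D(C,C')\le2\eta$, and every matrix on the path is $\preceq e^{2\eta}C$. Lemma 4.2(b) then gives
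$$\|C^{-1/2}(Y-Y')\|\le2e^\eta L\le6L.$$
For the whole vector we get $\alpha\le4\eta\sqrt L$ and $\beta\le12L^{3/2}/s$. When $c_1$ is small, Lemma 2.3 applies with parameters $(\varepsilon/2,\delta/2)$. ■

### 4.3 Expectation of the error

Let the $m$ points be drawn independently from $P$. For the analysis, imagine that steps 3 and 4 are carried out at every level, although only the selected levels are released. Then $\mathbb EZ_\lambda$ is a fixed vector determined by $P$.

The analyst picks any $M\succeq0$. We use the notation (1) with $c=0$. Let $\Pi_\lambda$ be the projection onto the eigenvectors of $M$ with eigenvalue in $(\lambda/2,\lambda]$, and let
$$\Lambda=\{\lambda\in2^{\mathbb Z}:\ \lambda\ge t/n,\ \Pi_\lambda\ne0\}.$$
Her estimate is
$$\hat f=m\mu+\sum_{\lambda\in\Lambda\text{ selected}}\Pi_\lambda\,(Z_\lambda-\mathbb EZ_\lambda). \tag{8}$$
We will repeatedly use
$$\sum_{\lambda\in\Lambda}\lambda\le\sum_{\lambda\in\Lambda}\lambda\operatorname{rank}\Pi_\lambda\le2t,\qquad\|\Pi_\lambda x\|^2\le2\lambda+2\|\Pi_\lambda r\|^2. \tag{9}$$

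We first show that little is clipped off in the directions that she reads. Let
$$Q_\lambda=\sum_{b}\sum_{x_i\in\mathcal W_\lambda}p_i^{(b)}\theta_i^{(\lambda,b)}\|\Pi_\lambda x_i\|^2 .$$

**Lemma 4.4.** $\ \sum_{\lambda\in\Lambda}\mathbb EQ_\lambda\lesssim t/\eta+\rho$.

**Proof.** We apply Lemma 4.1(c) with $B=\lambda I+24M$. Since $y^TB^{-1}y\le1/24$,
$$e\cdot x^TB^{-1}x\le\tfrac14+6\|r\|^2/\lambda.$$
Also $\psi(\ln z)\le\min\{z^L,\ln(1+z)\}$. If $\|r\|^2\le\lambda/24$, it follows that $\psi(1+\ln x^TB^{-1}x)\le2^{-L}\le1/n$. Otherwise
$$\psi(1+\ln x^TB^{-1}x)\le\ln(1+12\|r\|^2/\lambda)\le3\ln^2(1+12\|r\|^2/\lambda).$$
Let $\gamma_j$ be the eigenvalues of $M$, and let $\Theta_\lambda=\sum_{b,i}p_i^{(b)}\theta_i^{(\lambda,b)}$ be the total clipped weight at level $\lambda$. We have shown that
$$\Theta_\lambda\lesssim\frac1\eta\sum_j\ln^2\Big(1+\frac{24\gamma_j}\lambda\Big)+1+\sum_i\ln^2\Big(1+\frac{12\|r_i\|^2}\lambda\Big).$$

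For every $w\ge0$ we have $\sum_{\lambda\in2^{\mathbb Z}}\lambda\ln^2(1+w/\lambda)\lesssim w$. Indeed, the terms with $\lambda\ge w$ are at most $w^2/\lambda$, and the others sum to $O(w\sum_{j\ge1}j^22^{-j})$. Together with (9), this gives
$$\sum_{\lambda\in\Lambda}\lambda\,\mathbb E\Theta_\lambda\lesssim t/\eta+\rho.$$
Finally, (9) gives $Q_\lambda\le2\lambda\Theta_\lambda+2\sum_i\|\Pi_\lambda r_i\|^2$, and the projections $\Pi_\lambda$ are mutually orthogonal. ■

**Theorem 2.** *For every prior $P$ and every $M\succeq0$, the estimate (8) satisfies*
$$\mathbb E\|\hat f-f\|^2\lesssim L^3\ln(1/\delta)\operatorname{cost}(0,M).$$

**Proof.** Let $\Pi_0=I-\sum_{\lambda\in\Lambda}\Pi_\lambda$. On its range the eigenvalues of $M$ are at most $t/n$. The error there is $\operatorname{Var}(\Pi_0f)\le n\,\mathbb E\|\Pi_0x\|^2\le2t+2\rho$.

Let $S_\lambda$ be the sum of the points in $\mathcal W_\lambda$. Since $p^{(1)}_i+p^{(2)}_i=1$,
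$$Z_\lambda=S_\lambda-O_{\lambda,1}-O_{\lambda,2}+\xi_\lambda,$$
where $\xi_\lambda$ is the added noise. Hence $\mathbb E\|\Pi_\lambda(\hat f-f)\|^2$ is at most a constant times
$$\sum_b\operatorname{Var}(\Pi_\lambda O_{\lambda,b})+\mathbb E\|\Pi_\lambda\xi_\lambda\|^2+\operatorname{Var}\big(\Pi_\lambda(f-S_\lambda)\big)+\mathbb E\big[\mathbf 1_{N_\lambda\le2A}\|\Pi_\lambda(S_\lambda-\mathbb ES_\lambda)\|^2\big].$$
We sum each of these four terms over $\lambda\in\Lambda$.

*Clipping.* The vector $g=\Pi_\lambda O_{\lambda,1}$ is a bounded function of the independent pairs $(x_k,\varphi_k)$. Setting $\varphi_k=0$ gives a vector $g_k$ that does not depend on the $k$th pair. The Efron–Stein inequality [3, Theorem 3.1] therefore gives $\operatorname{Var}(g)\le\sum_k\mathbb E\|g-g_k\|^2$. By Cauchy–Schwarz,
$$\|g-g_k\|^2\le\frac\pi2\int_0^{\pi/2}\Big\|\frac{\partial g}{\partial\varphi_k}\Big\|^2d\varphi_k.$$
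Since $\varphi_k$ is uniform and $(dp_k/d\varphi_k)^2\le4p_k$, Lemma 4.2(c) yields
$$\operatorname{Var}(g)\le\pi^2\,\mathbb E\sum_kp_k\|\partial_kg\|^2\le\pi^2L^2\,\mathbb EQ_\lambda .$$
The case $b=2$ is symmetric. By Lemma 4.4, the total is
$$\lesssim L^2(t/\eta+\rho)\lesssim L^{5/2}\ln(1/\delta)\operatorname{cost}(0,M).$$

*Noise.* Treating $q_i\ge1/2$ and $q_i<1/2$ separately shows that $\theta_i/q_i\le2\theta_i+1/(2n^2)$. Points in the window have $\|x_i\|^2\le4n\lambda$, so Lemma 4.1(b) gives
$$\sum_b\operatorname{tr}(\Pi_\lambda C_{\lambda,b})\le2\lambda\operatorname{rank}\Pi_\lambda+2\eta Q_\lambda+2\lambda .$$
By (9) and Lemma 4.4, the total noise is $\lesssim s^2(t+\eta\rho)$. Since $\eta\le\varepsilon^2$, this is $\lesssim L^3\ln(1/\delta)\operatorname{cost}(0,M)$.

*Points outside the window.* Points with $\|x\|^2\le\lambda/n$ contribute at most $\lambda$ to $n\,\mathbb E[\|\Pi_\lambda x\|^2;x\notin\mathcal W_\lambda]$. If $\|x\|^2>4n\lambda$, then $\|r\|\ge2\sqrt{n\lambda}-\sqrt t\ge\sqrt\lambda$, because $\lambda\ge t/n$. So by (9),
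$$\operatorname{Var}\big(\Pi_\lambda(f-S_\lambda)\big)\le\lambda+2n\,\mathbb E\big[\lambda\mathbf 1_{\lambda\le\|r\|^2}+\|\Pi_\lambda r\|^2\big].$$
The powers of two up to $\|r\|^2$ sum to at most $2\|r\|^2$. The total is therefore $\lesssim t+\rho$.

*Unselected levels.* Write $N=N_\lambda$ and $\nu=\mathbb EN$, which we may assume is positive. Let
$$w=\mathbb E\big[\|\Pi_\lambda x\|^2\mid x\in\mathcal W_\lambda\big]\le2\lambda+2n\,\mathbb E\|\Pi_\lambda r\|^2/\nu.$$
Conditioning on $N$ bounds the fourth term by $w\,\mathbb E[\mathbf 1_{N\le2A}(N+(N-\nu)^2)]$. This expectation is always at most $2\nu$. If $\nu\ge4A$, Chernoff's bound shows that it is at most $(\nu+\nu^2)e^{-\nu/8}\lesssim1$. In both cases it is $\lesssim\min\{\nu,A\}$. The fourth term is thus $\lesssim A\lambda+n\,\mathbb E\|\Pi_\lambda r\|^2$, and the total is
$$\lesssim At+\rho\lesssim L\ln(1/\delta)\operatorname{cost}(0,M).\qquad■$$

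### 4.4 Finding the center

Theorem 2 competes with ellipsoids centered at the origin. By (3), we can compete with $V(P)$ once the origin is moved close to $\mu$. The next lemma finds such a center, except for priors where the guess $n\mu$ is already nearly optimal. Its proof is in Appendix A.

**Lemma 4.5.** *There are absolute constants $c_2,c_3$ with the following property. Suppose that $n\varepsilon^2\ge c_2\ln(1/\delta)$, that $n/3\le m\le n$, and that the dimension is at most $100n\varepsilon^2$. Then there is an $(\varepsilon,\delta)$-DP algorithm mapping $m$ points to a center $c$ such that, for every prior $P$ and every $M\succeq0$, at least one of the following holds:*

*(i) $n\operatorname{Var}(x)\le c_3\ln(1/\delta)\operatorname{cost}(\mu,M)$;*

*(ii) on $m$ samples from $P$, we have $\|c-\mu\|^2\le c_3\varepsilon^2\operatorname{cost}(\mu,M)$ with probability at least $1-c_3/n$.*

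We meet the condition on the dimension with a random projection, a tool used for private query release in [19]. Here the analyst can undo the projection, because only about $n\varepsilon^2$ directions matter to her and she knows which ones they are.

> **Algorithm 3** The Universal Mechanism
>
> **Input:** dataset $X$, privacy parameters $\varepsilon,\delta$
>
> 1. If $n(\varepsilon/4)^2<\max\{1,c_2\ln(4/\delta)\}$, release nothing and stop.
> 2. Let $k=\lceil n\varepsilon^2\rceil$. If $d>2k$, draw a $2k\times d$ matrix $G$ with independent $\mathcal N(0,\frac1{2k})$ entries, release it, and replace each $x_i$ by $Gx_i$.
> 3. Split the dataset into two halves by index. From each half, release a center by Lemma 4.5.
> 4. From the points of each half, subtract the center of the *other* half. Run Algorithm 2 on each half and release the outputs.
>
> Each of the four calls in steps 3 and 4 uses parameters $(\varepsilon/4,\delta/4)$.

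**Theorem 3** (Main theorem). *Let $n\ge4$, $d\ge1$, $0<\varepsilon\le1$ and $0<\delta\le1/n$. Algorithm 3, denoted $\mathcal U$, is $(\varepsilon,\delta)$-DP. For every distribution $P$ on $\mathbb R^d$ with finite second moment, there is a post-processing map $\mathcal R_P$ such that*
$$\mathrm{Err}_P(\mathcal R_P\circ\mathcal U)\lesssim\log^3n\,\log(1/\delta)\cdot\mathrm{OPT}(P).$$

**Proof.** Privacy follows from Lemmas 4.3 and 4.5 by composition.

Put $\Gamma=L^3\ln(1/\delta)$. For any $M\succeq0$, with $w=\operatorname{cost}(\mu,M)$, we construct an estimate with error $\lesssim\Gamma w$. Choosing $M$ to attain $V(P)$ and applying Theorem 1 then completes the proof. Dividing the privacy parameters by $4$ changes only constants.

*Few points.* If the algorithm stops in step 1, the analyst outputs $n\mu$. By (2), her error is $n\operatorname{Var}(x)\lesssim\ln(1/\delta)\,w$.

*Low dimension.* Suppose that $d\le2k$. If alternative (i) of Lemma 4.5 holds, she again outputs $n\mu$. Otherwise she estimates the sum of each half separately. Consider a half of size $m$, and condition on the center $c$ applied to it. This center is independent of the points in that half.

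If $c$ satisfies the bound in (ii), she uses (8) for the distribution of $x-c$, with the matrix in (3), and adds $mc$. By Theorem 2 and (3), the error is $\lesssim\Gamma w$. If $c$ does not satisfy the bound, she outputs $m\mu$. This happens with probability $O(1/n)$, so by (2) it contributes $O(\operatorname{Var}(x))\lesssim w$. Adding the two estimates gives error $\lesssim\Gamma w$.

*High dimension.* Suppose that $d>2k$, and use the notation (1) with $c=\mu$. Let $h=f-n\mu$ and $B=M/\varepsilon^2+n\,\mathbb E\,rr^T$, so that $\operatorname{tr}B=w$. Condition on $G$. Since $G\mathcal E(M)=\mathcal E(GMG^T)$, the matrix $GMG^T$ has cost at most $\operatorname{tr}(GBG^T)$ for the distribution of $Gx$. By the previous case, the analyst can compute a vector $Gh+e$ with
$$\mathbb E\big[\|e\|^2\mid G\big]\lesssim\Gamma\operatorname{tr}(GBG^T).$$

Let the columns of $U$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $M$, and put $z=(I-UU^T)h$. The remaining eigenvalues are at most $t/k$, so
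$$\mathbb E\|z\|^2\le2nt/k+2\rho\le2w.$$
The analyst outputs $n\mu+U(GU)^+(Gh+e)$, where ${}^+$ denotes the pseudoinverse. Almost surely $GU$ has full column rank, and then her output differs from $f$ by
$$U(GU)^+(Gz+e)-z.$$

For a standard Gaussian $k\times(k+j)$ matrix with $j\ge4$, and for $a\ge1$, the pseudoinverse has norm above $a\,\mathrm e\sqrt{k+j}/(j+1)$ with probability at most $a^{-(j+1)}$ [14, Proposition 10.4]. Here $k\ge16$, and taking $j=k$ gives $\mathbb E\|(GU)^+\|^4\lesssim1$. For a fixed vector $v$ we also have $\mathbb E\|Gv\|^4\le3\|v\|^4$. By Cauchy–Schwarz,
$$\mathbb E\big[\|(GU)^+\|^2\|Gv\|^2\big]\lesssim\|v\|^2 .$$
Apply this to $z$, which is independent of $G$, and to the eigenvectors of $B$. The error is $\lesssim\mathbb E\|z\|^2+\Gamma\operatorname{tr}B\lesssim\Gamma w$. ■

## 5 Evaluation on Gaussian Data

We return to the setting of [22], with $P=\mathcal N(\mu,\operatorname{diag}(\sigma_j^2))$. Since $V$ is invariant under rotations, this covers every covariance matrix. Write $x_j-\mu_j=\sigma_jg_j$, where $g$ is a standard Gaussian vector.

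Take $M=8\ln n\cdot\|\sigma\|_1\operatorname{diag}(\sigma)$. Jensen's inequality gives $\mathbb E\exp\big(\sum_j\sigma_jg_j^2/(4\|\sigma\|_1)\big)\le\sqrt2$. So $x-\mu$ leaves $\mathcal E(M)$ with probability at most $\sqrt2/n^2$. Cauchy–Schwarz then gives $\rho\lesssim\|\sigma\|_2^2$, and hence
$$V(P)\lesssim\ln n\cdot\|\sigma\|_1^2/\varepsilon^2 .$$
Conversely, every $M$ satisfies $\|\sigma\|_1=\mathbb E\langle g,y+r\rangle\le\sqrt t+\sqrt{d\rho/n}$. Therefore
$$V(P)\ge\|\sigma\|_1^2/(2\varepsilon^2)\qquad\text{when }d\le n\varepsilon^2. \tag{10}$$
Thus the error of [22] is reached up to logarithms, with clipping included, by a curator who knows neither the mean, the variances nor the principal axes.

As an example, take the Zipf profile $\sigma_j=1/j$ with $\varepsilon=1$, $n=d^2$ and $\delta=n^{-2}$. Consider an idealized spherical mechanism that adds only $\mathcal N(0,I)$ to the exact sum. Even after optimal post-processing, its error is
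$$\sum_j\frac{n\sigma_j^2}{1+n\sigma_j^2}\ge\frac d2 .$$
The error in Theorem 3 is polylogarithmic in $d$.

## 6 Discussion & Future work

Theorem 3 covers any workload of linear queries. If an individual holds a record $\omega$, let $x$ be the vector of query values on $\omega$. The lower bound in Theorem 1 also holds for mechanisms that see the records themselves, by conditioning on $\omega_i$ instead of $x_i$ in its proof. Histograms, marginals and second-moment matrices therefore all have universally near-optimal releases.

Two features of the theorem cannot be dropped.

First, the analyst must use her prior. Suppose that one mechanism had error at most $K\cdot V(P)$ for all $P$ without post-processing. Since $V(P)\le n\operatorname{Var}(x)$, it would estimate the mean of every $\mathcal N(\mu,\Sigma)$ with squared error $O((K+1)\operatorname{tr}\Sigma/n)$. When $\Sigma$ is an unknown projection of rank $k$, with $n\log n\ll k\ll d$ and $\delta\ll1/n$, the squared error must be $\Omega(dk/n^2)$ [11]. In that regime $K\gtrsim d/n$.

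Second, the loss must be fixed before the release. Take $P=\mathcal N(0,I)$ and $n\ge d/\varepsilon^2$. By Theorem 1 and (10), every private release leaves some coordinate with error at least $d/(96\varepsilon^2)$ under any post-processing. A mechanism built for that coordinate alone has error $O(\log n\log(1/\delta)/\varepsilon^2)$.

It would be interesting to know whether the theorem holds for other fixed norms, and how many public samples can replace the analyst's exact knowledge of $P$.

### 6.1 Limitations

We do not know whether any of the logarithmic factors is necessary, and the constants have not been optimized. The priors have independent, identically distributed entries, whereas [13] allows an arbitrary prior on its single count. The mechanism is analysed in exact arithmetic, with exact minimizers of $F_p$. We give no running-time analysis and no experiments.

## 7 Conclusion

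For every data distribution, the least error of a private vector sum is determined, up to a factor $O(\log(1/\delta))$, by the best clipping ellipsoid. The curator does not have to know this ellipsoid. One release, made from the data alone, lets every analyst come within a polylogarithmic factor of the best mechanism that could have been designed for her prior, in any dimension.

## Appendix

### A Proof of Lemma 4.5

We find a scale from a histogram of pairwise distances, as in [16], and then average the points that are close to most others, as in [23]. Let $\tau=\lceil20\ln(1/\delta)/\varepsilon^2\rceil$. Taking $c_2$ large makes $n/\tau$ at least any constant we need. With parameters $(\varepsilon/4,\delta/4)$, the noise of Lemma 2.1 has magnitude at most $\tau$.

**The algorithm.**

1. Form $m'=\lfloor m/2\rfloor\ge n/7$ disjoint pairs of points. For each $R\in2^{\mathbb Z}$, count the pairs whose distance lies in the bin $(R/2,R]$, and add the noise above. Let $\hat R$ be the largest $R$ whose noisy count exceeds $3\tau$, or $0$ if there is none.
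2. Let $a_i$ be the fraction of points within $2\hat R$ of $x_i$. Put $\omega_i=\max\{0,2a_i-1\}$ and $\Omega=\sum_i\omega_i$. Add the noise above to $\Omega/3$, and return $0$ if the result is below $m/6$.
3. Otherwise return $\Omega^{-1}\sum_i\omega_ix_i$ plus spherical Gaussian noise. Its standard deviation is a large constant times $\hat R\sqrt{\ln(1/\delta)}/(\varepsilon n)$.

**Privacy.** One replacement changes at most two counts, so step 1 is $(\varepsilon/2,\delta/2)$-DP. Fix $\hat R$. The replacement changes one weight by at most $1$ and each other weight by at most $2/m$. So $\Omega$ changes by at most $3$, and the test in step 2 is $(\varepsilon/4,\delta/4)$-DP.

If neither dataset can pass the test, both outputs are $0$. Otherwise both have $\Omega\ge m/2-3\tau-3\ge m/4$, and some unchanged point has positive weight in both. Within one dataset, any two points of positive weight are within $2\hat R$ of a common point. Hence all points of positive weight, in both datasets, lie within $4\hat R$ of that unchanged point. The two weighted means therefore differ by $O(\hat R/n)$. By Lemma 2.3, the outputs of step 3 are $(\varepsilon/4,\delta/4)$-indistinguishable. If $\hat R=0$ they are equal. Composition completes the privacy proof.

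**The scale.** Use the notation (1) with $c=\mu$, and put $w=\operatorname{cost}(\mu,M)$. Let $\ell=\|x-x'\|$ for independent $x,x'\sim P$. Since $\ell\le2\sqrt t+\|r\|+\|r'\|$,
$$n\,\mathbb E\big[\ell^2;\ \ell>4\sqrt t\big]\le16\rho. \tag{11}$$
Let $\nu_R$ be the expected count in bin $R$. Let $R^*$ be the largest $R$ with $\nu_R\ge8\tau$, or $0$ if there is none. By Chernoff's bound, $\hat R\ge R^*$ except with probability $e^{-\tau}$.

A bin with $\nu_R\le\tau/4$ has count at least $2\tau$ with probability at most $(e\nu_R/(2\tau))^{2\tau}\le\nu_R2^{-\tau}$. Since $\sum_R\nu_R\le n$, no such bin is chosen, except with probability $n2^{-\tau}\le1/n$. For any other bin, (11) shows that $R<8\sqrt t$ or $\tau R^2/16\le16\rho$. So with probability $1-O(1/n)$,
$$R^*\le\hat R\qquad\text{and}\qquad \hat R^2\lesssim t+\rho/\tau\lesssim\varepsilon^2w. \tag{12}$$

**Case 1: $\Pr[\ell>R^*]>1/100$.** Every bin above $R^*$ has probability at most $56\tau/n\le1/1000$. If $R^*>0$, it follows that $\Pr[\ell>2^5R^*]\ge1/200$. Hence $\mathbb E\ell^2\ge2R^{*2}$, which also holds if $R^*=0$. This implies $\mathbb E\ell^2\le2\,\mathbb E[\ell^2;\ell>R^*]$. By (11),
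$$n\operatorname{Var}(x)=\frac n2\,\mathbb E\ell^2\le16\rho+\sum_{R\in2^{\mathbb Z},\ R<8\sqrt t}56\tau R^2\lesssim\rho+\tau t\lesssim\ln(1/\delta)\,w .$$
This is alternative (i).

**Case 2: $\Pr[\ell>R^*]\le1/100$.** There is a point $z$ with $\Pr[\|x-z\|\le R^*]\ge0.99$. Chebyshev's inequality then gives $\|z-\mu\|\le R^*+2\sqrt{\operatorname{Var}(x)}$.

By Hoeffding's inequality, at least $0.95m$ points lie within $R^*$ of $z$, except with probability $1/n$. Under (12), each of them has weight at least $0.9$. So $\Omega\ge0.85m$ and the test is passed. All points of positive weight, and therefore their weighted mean, lie within $5\hat R$ of $z$.

Except with probability $1/n$, the Gaussian noise has squared norm
$$\lesssim\frac{\hat R^2\ln(1/\delta)}{\varepsilon^2n^2}\,(n\varepsilon^2+\ln n)\lesssim\hat R^2 .$$
By (2) and (12), we conclude that $\|c-\mu\|^2\lesssim\hat R^2+\operatorname{Var}(x)\lesssim\varepsilon^2w$ with probability $1-O(1/n)$. This is alternative (ii). ■
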